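# SHARP REYNOLDS NUMBER DEPENDENCE OF STOKES-PRECONDITIONED RESIDUAL REDUCTION FOR THE OSEEN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many iterations are needed for the Oseen problem when only its symmetric part is inverted. Let $\mathrm{Re}=\|\mathbf w\|_{L^d}/\nu$, where $\mathbf w$ is the wind and $\nu$ the viscosity. On every bounded planar Lipschitz domain, and for almost every wind with a $C^2$ stream function, the best Stokes-preconditioned Krylov method needs asymptotically $(9/16\pi)^{1/3}(\mathrm{Re}\,\log(1/\varepsilon))^{2/3}$ steps as $\nu\to0$. The count refers to the continuous problem, exact arithmetic, a fixed tolerance $\varepsilon$ and the worst right-hand side. In three dimensions the exponent is $3/4$, and we determine the constant up to a factor $3^{1/4}$. The upper bounds hold for every Lipschitz solenoidal wind. An algorithm using only Poisson and mass solves attains the same exponents, up to a logarithm, on all stable conforming discretizations. The lower bounds rest on a Bernstein inequality for discrete sets and on an eigenvalue separation theorem for the convection operator.

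*2020 Mathematics Subject Classification.* 65F10, 65N22, 35P20, 76D07.

*Key words and phrases.* Uzawa algorithms, Oseen problem, residual reduction, Weyl law, eigenvalue spacing.

## 1. Introduction

Picard iteration for the steady Navier–Stokes equations leads to the Oseen problem
$$-\nu\Delta \mathbf u+(\mathbf w\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf u=g\ \text{ in }\Omega,\qquad \mathbf u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
The Uzawa algorithms of Bramble, Pasciak and Vassilev [8] and of Bacuta, McCracken and Shu [3] invert only symmetric positive definite operators. Their convergence estimates lead to $O(\nu^{-2})$ steps. The residual reduction method of [3] tries to weaken this dependence by computing the relaxation parameters from the current residual. We ask how much any such choice of parameters can gain.

With the Stokes operator as preconditioner [12], the problem becomes identity plus skew-adjoint. The methods of [9, 21, 25] then apply, and their standard estimates give $O(\nu^{-1})$ steps. Superlinear estimates of the form $(C\nu^{-1}k^{-1/d})^k$ give no information until $k$ is of order $\nu^{-d}$; see [1], and [11] for recent work on such bounds.

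We show that the true order is $\nu^{-d/(d+1)}$. Let $k(\nu,\varepsilon)$ be the worst-case number of steps of the best Stokes-preconditioned Krylov method for the continuous problem, and let
$$\kappa_2=\Big(\frac{9}{16\pi}\Big)^{1/3},\qquad \kappa_3=\Big(\frac4{27\pi}\Big)^{1/4}.$$
For every nonzero Lipschitz solenoidal wind and fixed $\varepsilon$, Theorem 6.1 gives
$$k(\nu,\varepsilon)\le(1+o(1))\,\kappa_d\Big(\frac{\|\mathbf w\|_{L^d}}{\nu}\log\frac1\varepsilon\Big)^{d/(d+1)}\qquad(\nu\to0). \tag{1.2}$$
For almost every wind with a $C^2$ potential, in the sense of Section 5, (1.2) is an equality if $d=2$ and is sharp up to the factor $3^{1/4}$ if $d=3$. In the plane, therefore, the domain and the flow pattern enter the leading term only through the kinetic energy of the wind. For explicit constant winds in a periodic box and in a channel, we prove a lower bound of the same order for all Uzawa type methods built from Poisson and mass solves. All results assume exact arithmetic.

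Several of our tools have close predecessors. Balancing outlying eigenvalues against a Chebyshev polynomial, which gives the exponent in the upper bound, is a known device [2, 23]. Its consequences for conjugate gradients with power-law spectra are studied in [24]. The measure used in our lower bound is suggested by the constrained equilibrium problem of [20, 5]; see also [4]. The asymptotic theory of [5] determines $\log(1/\text{residual})$ up to $o(k)$, whereas we need it up to $o(1)$.

The main obstacle is that a Krylov method treats a very tight cluster of eigenvalues as a single eigenvalue. Hence no Weyl law can by itself imply a lower bound. Generic simplicity, as proved in [19] for the planar Stokes operator, is not enough either. We need a quantitative spacing estimate in the spirit of [17, 10], for a perturbation that has no sign and acts on solenoidal fields. We obtain it from the convexity of sums of eigenvalues.

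The paper is organized as follows. Section 2 fixes the notation. In Section 3 we present the algorithm and a mesh-independent estimate. Section 4 treats residual polynomials on a discrete set, and Section 5 the spectrum of the convection operator. The iteration counts are derived in Section 6.

## 2. Schur Complements and the Convection Operator

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\mathbf w\in L^\infty(\Omega)^d$. We equip $\mathbf V=H_0^1(\Omega)^d$ with the inner product $a_0(\mathbf u,\mathbf v)=\int\nabla\mathbf u:\nabla\mathbf v$ and norm $|\cdot|$. We put $Q=L_0^2(\Omega)$ and write $\|\cdot\|$ for $L^2$ norms and operator norms. Define $N:\mathbf V\to\mathbf V$ and $D:\mathbf V\to Q$ by
$$a_0(N\mathbf u,\mathbf v)=\tfrac12\int_\Omega\big((\mathbf w\cdot\nabla)\mathbf u\cdot\mathbf v-(\mathbf w\cdot\nabla)\mathbf v\cdot\mathbf u\big),\qquad (D\mathbf v,q)=-\int_\Omega q\operatorname{div}\mathbf v .$$
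After rescaling the pressure, the anti-symmetrized form of (1.1) is
$$\mathcal A\mathbf u+D^tp=F,\qquad D\mathbf u=G,\qquad\text{where }\mathcal A=I+\nu^{-1}N. \tag{2.1}$$
In the notation of [3], $\mathcal A=A_0^{-1}A$, $D=C_0^{-1}B$ and $D^t=A_0^{-1}B^*$. Applying $N$ or $D^t$ costs one vector Poisson solve, and applying $D$ costs one mass solve.

Let $m\in(0,1)$ be a lower bound for the inf-sup constant. The Schur complements $S_0=DD^t$ and $S=D^tD$ have their spectra in $[m^2,1]$ and $\{0\}\cup[m^2,1]$, respectively. Let $P$ be the orthogonal projection onto $\mathbf V_0=\ker D$, and let $N_0=PN|_{\mathbf V_0}$. For $G=0$, the velocity solves $(I+\nu^{-1}N_0)\mathbf u=PF$. One application of $N_0$ is one Stokes solve.

On the complexification of $\mathbf V_0$, the operator $H=-iN_0$ is compact and self-adjoint, with quadratic form
$$h_{\mathbf w}(\mathbf u)=\int_\Omega \mathbf w\cdot\operatorname{Im}\sum_\alpha\bar u_\alpha\nabla u_\alpha .$$
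Its spectrum is symmetric about zero. We denote its positive eigenvalues by $\tau_1\ge\tau_2\ge\cdots$, and set $n(\tau)=\#\{j:\tau_j>\tau\}$.

For $0<\varepsilon<1$, let $k(\nu,\varepsilon)$ be the least $k$ with the following property. For every $F\in\mathbf V_0$, some $\mathbf u_k\in\operatorname{span}\{F,N_0F,\dots,N_0^{k-1}F\}$ satisfies
$$|F-(I+\nu^{-1}N_0)\mathbf u_k|\le\varepsilon|F|.$$
The minimal residual iterate is computable by short recurrences [21]. For a compact set $E\subset\mathbb R$, put
$$\rho_k(E,\nu)=\min\Big\{\max_E|\varphi| : \varphi\in\mathbb C[z],\ \deg\varphi\le k,\ \varphi(i\nu)=1\Big\}.$$
If $E$ has more than $k$ points, the Hahn–Banach theorem gives a complex measure $\mu$ on $E$ such that
$$\|\mu\|=1/\rho_k(E,\nu),\qquad \int\varphi\,d\mu=\varphi(i\nu)\quad\text{whenever }\deg\varphi\le k. \tag{2.2}$$
The following lemma is a version of a result in [14].

**Lemma 2.1.** *Let $M$ be a compact skew-adjoint operator on a real Hilbert space, and let $E=\sigma(-iM)$. Then*
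$$\sup_{|F|=1}\ \min_{r}\,|r(I+\nu^{-1}M)F|\le\rho_k(E,\nu),$$
*where $r$ ranges over real polynomials of degree at most $k$ with $r(0)=1$. Equality holds if $E$ is infinite.*

*Proof.* Put $\varphi(z)=r(1+iz/\nu)$. Real $r$ correspond to polynomials with $\varphi(z)=\overline{\varphi(-\bar z)}$. Since $E$ is symmetric, a minimizer can be symmetrized, and the inequality follows from the spectral theorem.

For equality, take a finite symmetric set $E'\subset E\setminus\{0\}$ with more than $k$ points, and take $\mu$ from (2.2) for $E'$. Choose a real $F$ whose spectral measure is the even part of $|\mu|$. As $|\varphi|$ is even on $\mathbb R$,
$$1\le\int|\varphi|\,d|\mu|\le\|\mu\|^{1/2}|r(I+\nu^{-1}M)F|,\qquad |F|^2=\|\mu\|.$$
Thus the supremum is at least $\rho_k(E',\nu)$. Now let $E'$ increase to $E\setminus\{0\}$, and use that the polynomials of degree at most $k$ form a finite dimensional space. □

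## 3. A Residual Reduction Algorithm

In this section $(\mathbf V,Q)$ may be replaced by any conforming pair with inf-sup constant at least $m$. The operators are then defined by the restricted forms.

Let $\phi$ be the Chebyshev polynomial of degree $\ell$ for $[m^2,1]$, normalized by $\phi(0)=1$. On this interval,
$$|\phi|\le\delta:=2\Big(\frac{1-m}{1+m}\Big)^\ell .$$
Put $\psi(\lambda)=(1-\phi(\lambda))/\lambda$ and $\Pi=\phi(S)$, so that $\|\Pi-P\|\le\delta$. A similar Chebyshev treatment of constraints is used in optimization [22]. Because $\Pi$ is a fixed symmetric operator, $\Pi N\Pi$ is skew-adjoint and short recurrences remain available.

**Algorithm 3.1.**

**Step 1.** *Compute $\mathbf u^0=D^t\psi(S_0)G$ and $\mathbf b=\Pi(F-\mathcal A\mathbf u^0)$.*

**Step 2.** *Starting from zero, compute the $k$-th minimal residual iterate $\mathbf y_k$ for $(I+\nu^{-1}\Pi N\Pi)\mathbf y=\mathbf b$.*

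**Step 3.** *Set $\mathbf u_k=\mathbf u^0+\mathbf y_k$ and $p_k=\psi(S_0)D(F-\mathcal A\mathbf u_k)$.*

**Theorem 3.2.** *Let $R=|\Omega|^{1/d}\|\mathbf w\|_\infty/\nu$ and $0<\varepsilon<1/2$. There is a constant $C$, depending only on $d$, such that for*
$$k\ge C\Big(\big(R\log\tfrac1\varepsilon\big)^{d/(d+1)}+\log\tfrac1\varepsilon\Big),\qquad \ell\ge \frac Cm\log\frac{1+R}{\varepsilon},$$
*we have*
$$|\mathbf u-\mathbf u_k|+\frac{m}{1+R}\|p-p_k\|\le\varepsilon\Big(|F|+\frac{1+R}{m}\|G\|\Big).$$
*The algorithm uses $k+O(1)$ applications of $N$ and $O(k\ell)$ Poisson and mass solves.*

*Proof.* Let $\lambda_j$ be the Dirichlet eigenvalues of the vector Laplacian on $\Omega$. By [16], $\lambda_j\ge c_d(j/|\Omega|)^{2/d}$. We have $\delta\le1$, so $\|\Pi\|\le1$. If $\Pi\mathbf v$ is orthogonal to the first $j-1$ Dirichlet eigenfunctions, then
$$|h_{\mathbf w}(\Pi\mathbf v)|\le\|\mathbf w\|_\infty\lambda_j^{-1/2}|\mathbf v|^2 .$$
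By the min-max principle, the positive eigenvalues $t_j$ of $-i\nu^{-1}\Pi N\Pi$ satisfy $t_j\le Kj^{-1/d}$ with $K=C_dR$. Likewise $\nu^{-1}\|N\|\le K$.

Fix $j$, put $T=Kj^{-1/d}$, and let $\mathsf T_{2j}$ be the Chebyshev polynomial for $[-1,1]$. The polynomial
$$\frac{\mathsf T_{2j}(t/T)}{\mathsf T_{2j}(i/T)}\prod_{t_l>T}\frac{t_l^2-t^2}{t_l^2+1}$$
has degree at most $4j$ and equals one at $t=i$. It vanishes at the eigenvalues outside $[-T,T]$, and on that interval the product lies in $[0,1]$. By Lemma 2.1, the relative residual in Step 2 for $k\ge4j$ is at most
$$\rho:=2\exp\big(-2j\operatorname{arcsinh}(j^{1/d}/K)\big). \tag{3.1}$$

Let $\mathbf u^G=D^tS_0^{-1}G$ and $\mathcal D=|F|+(1+K)\|G\|/m$. Then $|\mathbf u^G|\le\|G\|/m$ and $|\mathbf u^0-\mathbf u^G|\le\delta|\mathbf u^G|$. The vector $\mathbf z=\mathbf u-\mathbf u^G$ solves
$$(I+\nu^{-1}PNP)\mathbf z=\mathbf b_*:=P(F-\mathcal A\mathbf u^G).$$
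The inverse of identity plus a skew-adjoint operator has norm at most one. Hence
$$|\mathbf b-\mathbf b_*|\le2\delta\mathcal D,\qquad|\mathbf b|\le2\mathcal D,\qquad|\mathbf y_k|\le4\mathcal D.$$
Since $\nu^{-1}\|\Pi N\Pi-PNP\|\le2K\delta$, we obtain $|\mathbf y_k-\mathbf z|\le(2\rho+8K\delta+2\delta)\mathcal D$.

Finally, $p=S_0^{-1}D(F-\mathcal A\mathbf u)$ gives
$$p-p_k=\phi(S_0)p+\psi(S_0)D\mathcal A(\mathbf u_k-\mathbf u).$$
Here $\|\psi(S_0)D\|\le2/m$ and $\|p\|\le C(1+K)\mathcal D/m$. The left side of the asserted estimate is therefore at most $C(\rho+(1+K)\delta)\mathcal D$. The conditions on $k$ and $\ell$, together with (3.1), complete the proof. □

## 4. Residual Polynomials on a Discrete Set

Throughout this section, $E=\{0\}\cup\{\pm\tau_j\}$ is an infinite set with $\tau_j\downarrow0$ and counting function $n(\tau)$. Put $W_a=\int_0^{\pi/2}\sin^a x\,dx$, and recall that $W_dW_{d+1}=\pi/(2d+2)$. Given $\gamma>0$, we consider the limit
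$$\nu\to0,\qquad k\to\infty,\qquad \frac d{d+1}\,\frac{\nu k}{T}\to L\in(0,\infty),\qquad\text{where } T=\Big(\frac{\pi\gamma}{W_dk}\Big)^{1/d}. \tag{4.1}$$

**Theorem 4.1.** *If $\limsup_{\tau\to0}\tau^dn(\tau)\le\gamma$, then $\limsup\rho_k(E,\nu)\le e^{-L}$ in the limit (4.1).*

*Proof.* Pass to a subsequence along which $\rho_k(E,\nu)\to\rho>0$, and let $\mu_k$ be the measures from (2.2). Then
$$\mathcal G_k(z)=\int\frac{d\mu_k(t)}{z-t}-\frac1{z-i\nu}=O(z^{-k-2})\qquad\text{as }z\to\infty.$$
Let $\zeta(z)=z/T+\sqrt{z^2/T^2-1}$ map the complement of $[-T,T]$ onto $|\zeta|>1$. Write $\zeta(\tau_j)=e^{\alpha_j}$ for $\tau_j>T$, and $\zeta_0=\zeta(i\nu)=ie^{u_0}$. Define
$$\mathcal B=\prod_{\tau_j>T}\frac{\zeta^2-e^{2\alpha_j}}{e^{2\alpha_j}\zeta^2-1},\qquad \beta=\frac{\zeta-\zeta_0}{\bar\zeta_0\zeta-1},\qquad \Psi=\mathcal G_k\,\zeta^k\,\mathcal B\,\beta\,(1-e^{u_0}\zeta^{-2}).$$
The factors $\mathcal B$ and $\beta$ have modulus at most one and cancel the poles of $\mathcal G_k$. Thus $\Psi$ is analytic for $|\zeta|>1$, including at infinity.

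On the ellipse $\zeta=e^{u_0/2+i\vartheta}$ we have $\operatorname{Im}z=T\sinh(u_0/2)\sin\vartheta$, where $T\sinh(u_0/2)\le\nu/2$ and $T\sinh(u_0/2)\sim\nu/2$. On this ellipse,
$$|\mathcal G_k|\le\frac{\|\mu_k\|+1}{|\operatorname{Im}z|},\qquad |1-e^{u_0}\zeta^{-2}|=2|\sin\vartheta| .$$
Since $ku_0$ is bounded, the maximum principle gives $|\Psi|\le C/\nu$ outside the ellipse.

Fix $y\ge2$ and take $z=i\nu y$. Then $\zeta=ie^u$ with $u\sim\nu y/T$. We have $|\beta|\to(y-1)/(y+1)$, and the last factor of $\Psi$ is at least one. The $j$-th factor of $\mathcal B$ has modulus
$$\frac{\cosh(\alpha_j-u)}{\cosh(\alpha_j+u)}\ge e^{-2u\tanh\alpha_j},\qquad\text{with }\tanh\alpha_j=\sqrt{1-T^2/\tau_j^2}.$$
Moreover,
$$2\sum_{\tau_j>T}\tanh\alpha_j=2\int_0^{\pi/2}n\Big(\frac T{\sin x}\Big)\sin x\,dx\le(2+o(1))\gamma T^{-d}W_{d+1}=\frac{k+o(k)}{d+1}.$$
Consequently $\limsup|\nu\mathcal G_k(i\nu y)|\le Ce^{-Ly}$, with $C$ independent of $y$.

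Along a further subsequence, the images of $\mu_k$ under $t\mapsto t/\nu$ converge vaguely to a measure $\mu$ with $\|\mu\|\le1/\rho$. Put $f(s)=\int e^{-ist}d\mu(t)-e^s$. Then
$$\lim\nu\mathcal G_k(i\nu y)=-i\int_0^\infty e^{-sy}f(s)\,ds=O(e^{-Ly})\qquad (y\to\infty).$$
It follows that $\int_0^Le^{y(L-s)}f(s)\,ds$, an entire function of $y$ of exponential type, is bounded on both coordinate axes. By the Phragmén–Lindelöf theorem it is constant, and it tends to zero as $y\to-\infty$. Thus $f=0$ on $[0,L]$, and $e^L\le\|\mu\|\le1/\rho$. □

**Theorem 4.2.** *Assume that $E$ contains a positive sequence $t_1>t_2>\cdots$ such that*
$$t_j-t_{j+1}\ge\exp(-t_j^{-1/12})\quad\text{for all large }j, \tag{4.2}$$
$$\#\{j:\tau<t_j<\tau+\tau^{4/3}\}\ge(1-o(1))\,d\gamma\,\tau^{1/3-d}\quad\text{as }\tau\to0. \tag{4.3}$$
*Then $\liminf\rho_k(E,\nu)\ge e^{-L}$ in the limit (4.1).*

*Proof.* We interpolate at suitably chosen points of $E$. Fix $\eta>0$, and work in the variable $x=t/T$. Constants may depend on $\eta$ but not on $k$.

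*Step 1: the target distribution.* Choose $s_0<1$ with $s_0^{-d-1}\le1+\eta/2$. Then choose $\theta<1$ and $\Lambda>1$ with $\theta(s_0^{-d}-\Lambda^{-d})>1$. For a small $\eta'>0$, define
$$d\lambda(s)=k\Big[\theta\, d\,s^{-d-1}\mathbf 1_{[s_0,\Lambda]}+\eta'\big(s^{1/4}+\min\{ks,(ks)^{-1/2}\}\big)\mathbf 1_{(0,1)}\Big]ds,$$
$$f(x)=\int_{s>x}\frac{d\lambda(s)}{\pi\sqrt{s^2-x^2}},\qquad \mathcal N(x)=\int_0^xf .$$
We have $\int_x^\infty s^{-d-1}(s^2-x^2)^{-1/2}ds=W_dx^{-d-1}$. The $\eta'$ term contributes at most $C\eta'k$ to $f$, and only for $x<1$. For $\eta'$ small there is therefore $\theta'<1$ such that
$$f\le Ck,\qquad f(x)\le\theta'\frac{d\,W_d}{\pi}\,k\,x^{-d-1},\qquad \sigma:=\int\frac{d\lambda(s)}s\le(1+\eta)\frac{d}{d+1}k. \tag{4.4}$$
Also $2\mathcal N(\Lambda)=\lambda(\mathbb R)>k+2$ for large $k$.

The density $f$ is a superposition of arcsine densities. Hence
$$U(z):=\int_0^\Lambda\log\Big|1-\frac{z^2}{x^2}\Big|f(x)\,dx=\int\log\Big|\frac zs+\sqrt{\frac{z^2}{s^2}-1}\,\Big|\,d\lambda(s).$$
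The last integrand lies between $0$ and $|z|/s$. For real $z=y$ it increases with $y>0$, and it is at least $\operatorname{arccosh}2$ when $y/4\le s\le y/2$. Thus
$$0\le U(z)\le\sigma|z|,\qquad U(y)\ge c\big(ky^{5/4}+(ky)^{1/2}\big)\quad\text{for }1/k\le y\le2\Lambda. \tag{4.5}$$

*Step 2: the nodes.* Put $e(x)=(Tx)^{1/3}$. Start from $x_0>0$ with $\mathcal N(x_0)<1$, and set $x_{i+1}=x_i(1+e(x_i))$ until $\Lambda$ is passed. In $(x_i,x_{i+1})$, select $\lfloor\mathcal N(x_{i+1})\rfloor-\lfloor\mathcal N(x_i)\rfloor$ of the points $t_j/T$. By (4.4), this number is at most $\theta'd\gamma(Tx_i)^{1/3-d}+1$. So (4.3) permits the selection for large $k$.

Call the selected nodes $y_1<\dots<y_q$, and let $\mathsf n$ be their counting function. Then $2q>k$, $cj/k\le y_j\le2\Lambda$, and
$$|\mathsf n(x)-\mathcal N(x)|\le C\big(\min\{kx,1\}+kx\,e(x)\big). \tag{4.6}$$
Let $Z(z)=\prod_j(1-z^2/y_j^2)$. We use $|Z(z)|\le Z(i|z|)$ and integrate by parts, noting that
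$$\partial_x\log(1-z^2/x^2)=\frac{2z^2}{x(x^2-z^2)}.$$
From (4.5) and (4.6) we obtain
$$\log|Z(z)|\le\sigma|z|+C\log(2+k|z|)+Ck|z|\,e(|z|). \tag{4.7}$$

*Step 3: the derivative at a node.* Let $y=y_j$ and $h=c_1/k+y\,e(y)$. Here $c_1$ is small, so that $h\le y/2$. Define
$$\kappa(x)=\log\frac{\max\{|x-y|,h\}\,(x+y)}{x^2}.$$
Then
$$\log|Z'(y)|=\int\kappa\,d\mathsf n-\log h-\sum_{0<|y_i-y|<h}\log\frac h{|y_i-y|}. \tag{4.8}$$
Clearly $\int\kappa\,d\mathcal N\ge U(y)$. Integrating by parts on $(0,y/2)$, $(y/2,2y)$ and $(2y,\infty)$, and using (4.6), gives
$$\Big|\int\kappa\,d(\mathsf n-\mathcal N)\Big|\le C\big(1+ky\,e(y)\big)\log(2+ky).$$

If $ky\,e(y)$ is below a small constant, the sum in (4.8) is empty. Indeed, two nodes within distance $h$ would force $\mathcal N$ to increase by more than one on an interval of length at most $h+4y\,e(y)$, contrary to $f\le Ck$. Otherwise the sum has at most $Cky\,e(y)$ terms. By (4.2), each is at most $(Ty)^{-1/12}$.

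Since $\log(2+ky)\le C(Ty)^{-1/12}$, we conclude that
$$\log|Z'(y)|\ge U(y)-\log h-C\log(2+ky)-CT^{1/4}ky^{5/4}.$$
For small $T$, the last term is absorbed by (4.5); for $y<1/k$ it is bounded. As $h\le y$, it follows that $|Z'(y_j)|\ge ck\exp(c\sqrt{ky_j})$. Hence
$$\sum_j|Z'(y_j)|^{-1}\le C/k. \tag{4.9}$$

*Step 4: passage to the limit.* Let $\deg\varphi_k\le k$ and $\max_E|\varphi_k|\le1$. Apply Lagrange's formula to $\varphi_k(Tz)$ at the $2q$ nodes $\pm y_j$. The maximum principle gives
$$\Big|\frac{Z(z)}{z\mp y_j}\Big|\le k\max_{|z'-z|\le2/k}|Z(z')| .$$
Together with (4.9), this yields $|\varphi_k(Tz)|\le C\max_{|z'-z|\le2/k}|Z(z')|$.

By (4.7), the functions $z\mapsto\varphi_k(Tz/k)$ form a normal family. Every limit $\Phi$ is entire of exponential type at most $b=(1+\eta)d/(d+1)$. By (4.3), the sets $(k/T)E$ become dense in $\mathbb R$, so $|\Phi|\le1$ on $\mathbb R$. A function of exponential type at most $b$ that is bounded by one on $\mathbb R$ satisfies $|\Phi(iy)|\le e^{b|y|}$; see [7, Chapter 6]. By (4.1),
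$$\limsup|\varphi_k(i\nu)|\le e^{(1+\eta)L}.$$
Since $\eta$ is arbitrary, the theorem follows. □

## 5. The Spectrum of the Convection Operator

In this section $\mathbf w$ is Lipschitz on $\mathbb R^d$, and is solenoidal and not identically zero in $\Omega$. With $B_1$ the unit ball, put
$$\gamma_{\mathbf w}=(d-1)\,|B_1|\,(4\pi)^{-d}\int_\Omega|\mathbf w|^d. \tag{5.1}$$
The first lemma uses standard localization methods; see [6]. We include the proof because we need a sharp count in short intervals.

**Lemma 5.1.** *We have $\limsup_{\tau\to0}\tau^dn(\tau)\le\gamma_{\mathbf w}$. Moreover, as $\tau\to0$, the interval $(\tau,\tau+\tau^{4/3})$ contains at least $(1-o(1))\,d\gamma_{\mathbf w}\tau^{1/3-d}$ eigenvalues of $H$, counted with multiplicity.*

*Proof.* Fix $0<\eta<1/2$. Choose a real $\chi\in C_c^\infty((0,1+\eta)^d)$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)^2=1$.

*The upper bound.* Fix $\ell,a>0$. For $\mathbf u\in\mathbf V_0$, extended by zero, put $\mathbf u_z=\chi(\cdot/\ell-z)\mathbf u$. Then $h_{\mathbf w}(\mathbf u)=\sum h_{\mathbf w}(\mathbf u_z)$, and
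$$\sum\big(|\mathbf u_z|^2+a\|\operatorname{div}\mathbf u_z\|^2\big)\le|\mathbf u|^2+C_{\eta,\ell,a}\sum\|\mathbf u_z\|^2 .$$
Replacing $\mathbf w$ by its value $\mathbf w_z$ at the center of the supporting cube changes $h_{\mathbf w}(\mathbf u_z)$ by at most $C\ell(\tau|\mathbf u_z|^2+\tau^{-1}\|\mathbf u_z\|^2)$.

Expand each $\mathbf u_z$ in a Fourier series on its cube, and put $\zeta=\tau\xi$ for the frequency $\xi$. The form $\tau(h_{\mathbf w}(\mathbf u)-\tau|\mathbf u|^2)$ is then bounded above by a direct sum of diagonal forms. Their entries are
$$\mathbf w_z\cdot\zeta-(1-C\ell)|\zeta|^2+C\ell+O(\tau^2)$$
for the $d-1$ transverse polarizations, and the same expression minus $a|\zeta|^2$ for the longitudinal one. The number of positive entries bounds $n(\tau)$.

The set $\{\zeta:\mathbf w_z\cdot\zeta>|\zeta|^2\}$ is a ball of radius $|\mathbf w_z|/2$. Count lattice points and let, in this order, $\tau\to0$, $\ell\to0$, $a\to\infty$ and $\eta\to0$. This proves the first assertion.

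*The lower bound.* Put $\ell=\tau^{1/2}$, $\delta=\tau^{4/3}/2$ and $t=\tau+\delta$. Take the cubes of a grid of side $(1+\eta)\ell$ that lie in $\Omega$. On the cube with index $z$, let $\chi_z$ be the corresponding translate of $\chi(\cdot/\ell)$. For $\ell$-periodic $X$, the norm $\|\chi_zX\|$ equals the $L^2$ norm of $X$ on a period cell, which we denote by $\|X\|$. Define
$$t_z(\xi)=\frac{\mathbf w_z\cdot\xi}{|\xi|^2},\qquad \Xi_z=\Big\{0\ne\xi\in\tfrac{2\pi}\ell\mathbb Z^d:\ \mathbf w_z\cdot\xi\ge\eta|\xi|,\ \ |t_z(\xi)-t|\le(1-\eta)\delta\Big\}.$$
All these frequencies have modulus comparable to $1/\tau$. For a solenoidal trigonometric polynomial $X$ with frequencies in $\Xi_z$, put
$$X^\chi_\alpha=\sum_\beta\partial_\beta\big(\chi_z\Delta^{-1}(\partial_\beta X_\alpha-\partial_\alpha X_\beta)\big).$$
This field is solenoidal and supported in the cube. It satisfies
$$\|X^\chi-\chi_zX\|\le C\tau^{1/2}\|X\|,\qquad\|\nabla X^\chi-\chi_z\nabla X\|\le C\tau^{1/2}\|\nabla X\|. \tag{5.2}$$

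Let $U_z=\sum_{\xi\in\Xi_z}\mathbf c_\xi e^{i\xi\cdot x}$ with $\mathbf c_\xi\cdot\xi=0$. Set $\mathbf u=\sum_zU_z^\chi$ and $\mathcal U^2=\sum_z\|\nabla U_z\|^2$. Then $|\mathbf u|=(1+O(\tau^{1/2}))\,\mathcal U$. For $\mathbf v\in\mathbf V_0$,
$$a_0((H-t)\mathbf u,\mathbf v)=\sum_\alpha\int(i\mathbf wu_\alpha-t\nabla u_\alpha)\cdot\nabla\bar v_\alpha .$$
On each cube, up to an $L^2$ error $C\tau^{3/2}\|\nabla U_z\|$, the field in parentheses equals
$$\chi_z\sum_\xi i\,(t_z(\xi)-t)\,\xi\,c_{\xi,\alpha}e^{i\xi\cdot x}+\chi_z\sum_\xi i\,(\mathbf w_z-t_z(\xi)\xi)\,c_{\xi,\alpha}e^{i\xi\cdot x}.$$
The second sum is solenoidal. By (5.2), its product with $\chi_z$ is, up to an error of the same size, a compactly supported solenoidal field. Such a field is orthogonal to gradients. Hence, for small $\tau$ and $\mathbf u\neq0$,
$$|(H-t)\mathbf u|\le\big((1-\eta)\delta+C\tau^{3/2}\big)\mathcal U<\delta|\mathbf u| .$$
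The interval $(t-\delta,t+\delta)$ therefore contains at least $(d-1)\sum_z\#\Xi_z$ eigenvalues.

In polar coordinates, the region defining $\Xi_z$ has volume
$$(1+o(1))(1-\eta)\,\tau^{1/3-d}\int_{\{\vartheta\in S^{d-1}:\ \mathbf w_z\cdot\vartheta\ge\eta\}}(\mathbf w_z\cdot\vartheta)^d\,d\vartheta .$$
The neighborhood of its boundary of width $C/\ell$ has volume $O(\tau^{1/2-d})$, so the lattice error is negligible. Multiply by $(\ell/2\pi)^d$, sum over the cubes, and let $\tau\to0$ and then $\eta\to0$. The identity $\int(\mathbf w\cdot\vartheta)_+^d\,d\vartheta=d\,|B_1|(|\mathbf w|/2)^d$ completes the proof. □

Next, we specify the meaning of "almost every wind". We consider winds $\mathbf w=\operatorname{curl}\theta$ with $\theta\in C_c^2(\mathbb R^d)$. The potential $\theta$ is scalar for $d=2$ and vector valued for $d=3$. It need not vanish on $\partial\Omega$.

Fix $0\le b\in C_c^\infty(\mathbb R^d)$ with $\sum_{z\in\mathbb Z^d}b(\cdot-z)=1$. Let $\{\theta_{n,l}\}_{l\in I_n}$ list the functions $b(2^n\cdot-z)$ whose supports meet $\Omega$, multiplied by the three coordinate vectors when $d=3$. Thus $\#I_n\le C2^{nd}$. For any $\theta_0\in C_c^2(\mathbb R^d)$ and any $a>0$, set
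$$\mathbf w=\operatorname{curl}\theta,\qquad\theta=\theta_0+a\sum_{n\ge1}2^{-n^2}\sum_{l\in I_n}\omega_{n,l}\,\theta_{n,l}, \tag{5.3}$$
where the $\omega_{n,l}$ are independent and uniformly distributed on $[-1,1]$. The perturbation is smooth and is $O(a)$ in every $C^s$ norm. Almost surely, $\mathbf w\not\equiv0$ in $\Omega$.

A property holds for *almost every wind* if it holds with probability one for every $\theta_0$ and $a$. This is a form of prevalence [15]. In particular, such winds approximate any smooth wind of this class in $C^\infty$.

Put $r=1$ if $d=2$, and $r=3$ if $d=3$. The *spread* of a Hermitian form on a finite dimensional subspace is its maximum minus its minimum on the unit sphere of that subspace.

**Lemma 5.2.** *Let $\|\theta\|_{C^2}\le\Theta$ and $0<\tau<1/2$. There are $c,C>0$, depending only on $\Omega$, $b$ and $\Theta$, and a level $n\le C\log(1/\tau)$, depending only on these data and $\tau$, with the following property. If $X$ is spanned by $r+1$ orthonormal eigenfunctions of $H$ with eigenvalues at least $\tau$, then for some $l\in I_n$ the form $h_{\operatorname{curl}\theta_{n,l}}$ has spread at least $c\tau2^{-nd}$ on $X$.*

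*Proof.* We use the following regularity result [18]. On a bounded Lipschitz domain there is $s\in(0,1/2)$ such that the Stokes problem with zero boundary values, zero divergence and $L^2$ force has its velocity in $H^{1+s}$, with a corresponding bound. Extension by zero is bounded on $H^s$. Hence the given eigenfunctions $\mathbf u_0,\dots,\mathbf u_r$ satisfy
$$\|\nabla\mathbf u_i\|_{H^s(\mathbb R^d)}\le C/\tau. \tag{5.4}$$

Integration by parts gives
$$h_{\operatorname{curl}\theta}(\mathbf u)=\int\theta\cdot J(\nabla\mathbf u). \tag{5.5}$$
For $d=2$, $J(\nabla\mathbf u)=2\operatorname{Im}(\partial_1\bar{\mathbf u}\cdot\partial_2\mathbf u)$. For $d=3$, the components of $J$ are this expression and its cyclic permutations.

Each component of $J$ is a Hermitian form on the trace-free matrices, and it vanishes on a complex subspace of codimension at most $r$. For $d=3$, impose $\partial_1\mathbf u=0$ or the corresponding permuted condition. For $d=2$, the single condition $\partial_1u_1=0$ suffices, since it implies $\partial_2u_2=0$.

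Fix $n$. For $l\in I_n$, let $b_l$ be the scalar bump in $\theta_{n,l}$, let $J_l$ be the corresponding component of $J$, and write $h_l=h_{\operatorname{curl}\theta_{n,l}}$. Let $M_l\mathbf u$ be the mean of $\nabla\mathbf u$ with weight $b_l$, which is a trace-free matrix. Then
$$h_l(\mathbf u)=J_l(M_l\mathbf u)\int b_l+\int b_l\,J_l(\nabla\mathbf u-M_l\mathbf u).$$
Since $\dim X=r+1$, the first term vanishes for some unit vector of $X$. If $s_l$ is the spread of $h_l$ on $X$, every unit $\mathbf u\in X$ therefore satisfies
$$|h_l(\mathbf u)|\le s_l+o_l,\qquad o_l:=\sum_{i=0}^r\int b_l\,|\nabla\mathbf u_i-M_l\mathbf u_i|^2 .$$
The fractional Poincaré inequality and (5.4) give $\sum_lo_l\le C2^{-2ns}\tau^{-2}$.

On $\Omega$, the potential $\theta$ is uniformly within $C2^{-n}$ of a linear combination of the $\theta_{n,l}$ with bounded coefficients. By (5.5),
$$\tau\le h_{\mathbf w}(\mathbf u_0)\le C2^{-2ns}\tau^{-2}+C2^{nd}\max_ls_l .$$
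Choose the least $n\ge1$ for which the first term on the right is at most $\tau/2$. □

**Theorem 5.3.** *For almost every wind, $\tau_j-\tau_{j+r}\ge\exp(-\log^3j)$ for all sufficiently large $j$.*

*Proof.* Put $\delta_j=\exp(-\log^3j)$, and let $A_j$ be the event
$$\tau_{j+r}\ge1/j\qquad\text{and}\qquad\tau_j-\tau_{j+r}\le\delta_j .$$
By Lemma 5.1, almost surely $\tau_{j+r}\ge1/j$ for large $j$. By the Borel–Cantelli lemma, it suffices to show that $\sum_j\mathbb P(A_j)<\infty$.

Consider the function of the parameters $\omega$ given by
$$\Lambda(\omega)=\sup\Big\{\sum_{i=1}^jh_{\mathbf w}(\mathbf v_i):\ \mathbf v_1,\dots,\mathbf v_j\text{ orthonormal in }\mathbf V_0\Big\}.$$
It is a supremum of affine functions, hence convex. By Ky Fan's principle, it equals $\tau_1+\dots+\tau_j$ whenever $\tau_j>0$.

The potentials (5.3) are uniformly bounded in $C^2$. Take the level $n\le C\log j$ from Lemma 5.2 for $\tau=1/j$. Put
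$$a_n=a2^{-n^2},\qquad \varsigma=c\,a_nj^{-1}2^{-nd},\qquad t=4\delta_j/\varsigma,$$
and let $e_l$ be the coordinate direction of $\omega_{n,l}$. By (5.5), $\Lambda$ is Lipschitz in that direction with constant $ja_n$.

Suppose $\omega\in A_j$, and let $\mathbf u_1,\mathbf u_2,\dots$ be orthonormal eigenfunctions for $\tau_1,\tau_2,\dots$. By Lemma 5.2, there are $l\in I_n$ and unit vectors $\mathbf v_\pm\in\operatorname{span}\{\mathbf u_j,\dots,\mathbf u_{j+r}\}$ with
$$a_n\big(h_l(\mathbf v_+)-h_l(\mathbf v_-)\big)\ge\varsigma .$$
Both vectors satisfy $h_{\mathbf w}(\mathbf v_\pm)\ge\tau_j-\delta_j$. Testing $\Lambda(\omega\pm te_l)$ with $\mathbf u_1,\dots,\mathbf u_{j-1},\mathbf v_\pm$ gives
$$\Lambda(\omega+te_l)+\Lambda(\omega-te_l)-2\Lambda(\omega)\ge t\varsigma-2\delta_j=2\delta_j. \tag{5.6}$$

On the other hand, the left side of (5.6) is always nonnegative. Its integral over $\omega_{n,l}\in\mathbb R$ equals $t^2$ times the total variation of $\partial\Lambda/\partial\omega_{n,l}$, which is at most $2ja_n$. With the other parameters fixed, (5.6) can thus hold only on a set of length at most
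$$ja_nt^2/\delta_j=16\,ja_n\delta_j/\varsigma^2 .$$
Fubini's theorem and summation over $l\in I_n$ yield
$$\mathbb P(A_j)\le C\,a^{-1}j^3\,2^{n^2+3nd}\,\delta_j\le Ca^{-1}\exp(C\log^2j-\log^3j),$$
which is summable. □

## 6. Iteration Counts for the Oseen Problem

We can now prove the main result. Write
$$k_*(\nu,\varepsilon)=\kappa_d\Big(\frac{\|\mathbf w\|_{L^d(\Omega)}}\nu\log\frac1\varepsilon\Big)^{d/(d+1)},\qquad\kappa_2\approx0.564,\quad\kappa_3\approx0.466 .$$

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. The following limits are taken as $\nu\to0$, with $\varepsilon\in(0,1)$ fixed.*

(i) *For every nonzero Lipschitz solenoidal wind, $\limsup k(\nu,\varepsilon)/k_*(\nu,\varepsilon)\le1$.*

(ii) *If $d=2$, then for almost every wind in the sense of (5.3), and all $\varepsilon$,*
$$\lim k(\nu,\varepsilon)/k_*(\nu,\varepsilon)=1 .$$

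(iii) *If $d=3$, then for almost every wind in the same sense, and all $\varepsilon$,*
$$\liminf k(\nu,\varepsilon)/k_*(\nu,\varepsilon)\ge3^{-1/4}.$$

*Proof.* By Lemmas 2.1 and 5.1, $k(\nu,\varepsilon)$ is the least $k$ with $\rho_k(\sigma(H),\nu)\le\varepsilon$. Solving (4.1) for $k$ gives
$$k\sim\Big(\frac{\pi\gamma}{W_d}\Big)^{1/(d+1)}\Big(\frac{d+1}d\,\frac L\nu\Big)^{d/(d+1)}. \tag{6.1}$$
By (5.1), $\pi\gamma_{\mathbf w}/W_d$ equals $\|\mathbf w\|_{L^2}^2/(4\pi)$ for $d=2$, and $\|\mathbf w\|_{L^3}^3/(16\pi)$ for $d=3$. So (6.1) equals $k_*$ when $\gamma=\gamma_{\mathbf w}$ and $L=\log(1/\varepsilon)$. Lemma 5.1 and Theorem 4.1, applied with any $L>\log(1/\varepsilon)$, prove (i).

For the lower bounds, take $t_j=\tau_{rj}$, discarding finitely many terms. Since $\tau_j\le Cj^{-1/d}$, Theorem 5.3 gives (4.2) for almost every wind. Lemma 5.1 gives (4.3) with $\gamma=\gamma_{\mathbf w}/r$. Apply Theorem 4.2 with any $L<\log(1/\varepsilon)$. Since $\rho_k$ is nonincreasing in $k$, we obtain $\liminf k/k_*\ge r^{-1/(d+1)}$. This proves (ii) and (iii). □

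The methods of [3] do not keep their iterates in $\mathbf V_0$, so we also consider a wider class. A *span method* starts from $F$ and $G$, applies $N$, $D$ and $D^t$ to vectors already computed, and forms linear combinations. The coefficients may depend on the data in any way. With zero initial guess, this class contains both algorithms of [3], Algorithm 3.1, and Krylov methods with block preconditioners built from Poisson and mass solves.

**Theorem 6.2.** *Consider either of the following problems:*

(a) *the periodic box $(\mathbb R/2\pi\mathbb Z)^d$ with mean-zero velocities, and $\mathbf w=(1,\sqrt2)$ or $\mathbf w=(1,\sqrt2,\sqrt3)$;*

(b) *the channel $(\mathbb R/2\pi\mathbb Z)^2\times(0,3^{-1/4}\pi)$ with no-slip walls, and $\mathbf w=(1,\sqrt2,0)$.*

*There is $c>0$ with the following property. For each $\varepsilon\in(0,1)$ and all sufficiently small $\nu$, there are data for which every span method needs at least $c(\nu^{-1}\log(1/\varepsilon))^{d/(d+1)}$ applications of $N$ to reach the relative velocity error $\varepsilon$.*

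*Proof.* In case (a), take the modes $\mathbf c\,e^{i\xi\cdot x}$ with $0\ne\xi\in\mathbb Z^d$ and $\mathbf c\cdot\xi=0$. In case (b), take
$$(-\xi_2,\xi_1,0)\,e^{i(\xi_1x_1+\xi_2x_2)}\sin\xi_3x_3,\qquad 0\ne(\xi_1,\xi_2)\in\mathbb Z^2,\quad \xi_3=3^{1/4}n,\quad n\ge1 .$$
These are solenoidal eigenfunctions of $N$ with eigenvalues $i\,\mathbf w\cdot\xi/|\xi|^2$. Let $X$ be the real part of their closed span, and take $F\in X$ and $G=0$.

All pressures produced by a span method then vanish. After $k$ applications of $N$, all velocities lie in $\operatorname{span}\{F,\dots,N^kF\}$. The error therefore has the form $\pi(\mathcal A)\mathbf u$, where $\pi$ is a polynomial with $\deg\pi\le k+1$ and $\pi(0)=1$. By Lemma 2.1, applied to $N|_X$, it remains to verify (4.2) and (4.3).

The condition $\mathbf w\cdot\xi/|\xi|^2>\tau$ describes a ball of diameter $|\mathbf w|/\tau$. It contains $\gamma\tau^{-d}+O(\tau^{1-d})$ admissible frequencies, for some $\gamma>0$. For two distinct such frequencies, consider
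$$(\mathbf w\cdot\xi)|\xi'|^2-(\mathbf w\cdot\xi')|\xi|^2 .$$
This is an algebraic integer in $\mathbb Q(\sqrt2,\sqrt3)$. It is nonzero, because $1,\sqrt2,\sqrt3,\sqrt6$ are rationally independent and $\xi\mapsto\xi/|\xi|^2$ is injective. Its conjugates are $O(\tau^{-3})$, so its modulus is at least $c\tau^9$. The corresponding eigenvalues thus differ by at least $c\tau^{13}$.

This gives (4.2) and (4.3). Theorem 4.2 and (6.1) complete the proof. □

These examples separate three ways of choosing parameters. Let $\tau_1$ be the largest eigenvalue of $-iN|_X$.

- *One-step minimization.* If $F$ lies in an invariant plane belonging to $\pm i\tau_1$, every step of the residual reduction method of [3] multiplies the residual by $(1+\nu^2/\tau_1^2)^{-1/2}$. The order is $\nu^{-2}$.
- *Coefficients fixed in advance.* A scheme that works for all winds $s\mathbf w$, $0\le s\le1$, needs a residual polynomial bounded by $\varepsilon$ on $[-\tau_1,\tau_1]$. By the Bernstein–Walsh inequality, its degree is at least $\tau_1\nu^{-1}\log(1/\varepsilon)$.
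- *Minimization over the Krylov space.* The order is $\nu^{-d/(d+1)}$, and by Theorem 6.2 no span method does better.

## 7. Conclusion

We determined the viscosity dependence of Stokes-preconditioned residual minimization for the continuous Oseen problem. For almost every wind with a $C^2$ potential, the worst-case count has order $\mathrm{Re}^{2/3}$ in two dimensions, with an exact constant, and order $\mathrm{Re}^{3/4}$ in three. Algorithm 3.1 reaches these exponents, up to a logarithm, with Poisson and mass solves alone and independently of the mesh.

Several questions remain open. We have not removed the factor $3^{1/4}$ in three dimensions or the logarithm in the number of Poisson solves. The lower bound for all span methods is proved only for the examples of Theorem 6.2. The lower bounds do not cover preconditioners that invert a convection–diffusion operator or use a coarse grid. Finally, rounding errors can delay the superlinear convergence of short recurrences [13], so reorthogonalization may be needed to observe these counts in practice.
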